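\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{Half a Period Suffices: Exact, Speed-Limit-Preserving Input Shaping\\ for an Undamped Load-Hoisting Gantry Crane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At fixed cable length, an input shaper lasting half a pendulum period turns every cart command into one that leaves no sway, reaches the same point and obeys the same speed limits. This paper shows that all three properties can be kept under hoisting. We consider the linear model of an undamped crane with a velocity-commanded cart, whose squared sway frequency is any bounded measurable function of time not smaller than $\omega^2$. We construct a linear shaper with the three properties that lengthens a command by at most $\pi/\omega$, which is optimal for this class. The hoisting need not be slow, small or monotone, but the shaper uses a quarter period of preview of it. The shaper is the solution operator of a telegraph equation in which physical time is the space variable. A fixed point argument gives the same duration, offline, for the planar rigid-link pendulum without the small-angle approximation, under an explicit inequality on the cart speed and the hoisting. In both cases the minimum maneuver time exceeds the rigid-body time by at most $\pi/\omega$. For the linear model we also construct robust shapers. For constant-rate hoisting below an explicit, order-dependent rate, they are insensitive to cable length errors to any prescribed order. For general hoisting, they are insensitive to first order to a given one-signed frequency error and last $12\pi/\omega$.
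\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The throughput of a gantry crane depends on how soon the load comes to rest at its destination. Operators save time by hoisting and traversing together, and by running the cart at full speed. A method of sway suppression should allow both.

For a cable of fixed length the standard method is input shaping, which goes back to Smith~\cite{smith} and was developed by Singer and Seering~\cite{singer} and Singh and Vadali~\cite{vadali}. If the sway frequency is $\omega$, the zero vibration (ZV) shaper replaces a velocity command $r$, up to a delay, by
\begin{equation}
u(t)=\tfrac12\, r\Big(t-\frac{\pi}{2\omega}\Big)+\tfrac12\, r\Big(t+\frac{\pi}{2\omega}\Big). \label{eq:zv}
\end{equation}
This one formula serves every command. It cancels the residual sway exactly, keeps the total displacement, keeps the speed limits, and costs only half a period.

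Hoisting removes the time invariance on which Eq.~\eqref{eq:zv} rests. Singhose et al.~\cite{singhose} tune fixed shapers to an initial or averaged frequency, which reduces the sway without cancelling it. Woo and Park~\cite{woo} derive the exact zero vibration conditions for linear time-varying systems. Cho and Park~\cite{cho} build time-varying impulse sequences from approximate modal responses, and time-varying shaping has been applied to container cranes~\cite{park} and robot arms~\cite{thomsen}. Once the spacing of the impulses varies, delayed copies of the command can crowd together, and the speed limit is no longer automatic. Flatness~\cite{fliess} and invariant-based design~\cite{gonzalez} give exactly sway-free trajectories, but the limit then has to be checked or imposed separately.

Time-optimal control enforces the limits one maneuver at a time. Auernig and Troger~\cite{auernig} treat constant-rate hoisting, and Stein and Singh~\cite{stein} treat a fixed cable with a nonnegative cart speed. Hegerfeldt~\cite{hegerfeldt} and Keppler~\cite{keppler} find the exact time cost of one mode of fixed frequency under acceleration or force limits. The frequency or the length is itself a control in \cite{hegerfeldt,ternovski}. Our starting point is the work of Mountain and Singh~\cite{ms}. They combine constant-rate hoisting with the constraint $0\le u\le U_m$, express the extremals through Bessel functions, and compute nominal and robust bang-off-bang profiles. In their examples, cancelling the sway takes little more than the rigid-body time.

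This raises two questions. Is the time penalty small for every hoisting profile? Can it be achieved by a single filter that works for all commands, as Eq.~\eqref{eq:zv} does? For the undamped linear model we show that both answers are yes, provided the instantaneous frequency is bounded and at least $\omega$. The cost is $\pi/\omega$, as it is at the constant frequency $\omega$. We know of no earlier shaper for general time-varying frequency that is exact and preserves both displacement and speed limits in this time. The construction uses the telegraph process of Goldstein~\cite{goldstein} and Kac~\cite{kac}. The use of a wave equation to build a localized operator is also classical~\cite{cgt}. The new ingredient is a reversal rate, Eq.~\eqref{eq:rate}, that makes the cancellation exact for every frequency history in the class.

Section~\ref{sec:model} sets out the models and defines a shaper. Section~\ref{sec:shaper} constructs the half-period shaper, and Section~\ref{sec:large} removes the small-angle approximation. Section~\ref{sec:robust} adds robustness to errors in the cable length. Section~\ref{sec:time} derives bounds on the minimum maneuver time and evaluates them for the crane of \cite{ms}. Two lemmas on the telegraph system are proved in the appendices.

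\section{System Model}\label{sec:model}

As in \cite{ms}, the payload is a point mass, the cable is massless, there is no damping, and the cart velocity $u=\dot x_c$ is commanded. Let $L(t)>0$ be the cable length, with $\dot L$ Lipschitz, and let $\beta$ be the angle by which the load trails the cart. The planar motion obeys
\begin{equation}
L\ddot\beta+2\dot L\dot\beta+g\sin\beta=\dot u\cos\beta. \label{eq:pend}
\end{equation}
The input need not be differentiable, so Eq.~\eqref{eq:pend} is read in terms of the tangential velocity $p$ of the load:
\begin{equation}
L\dot\beta=u\cos\beta-p,\qquad \dot p=g\sin\beta+(\dot L-u\sin\beta)\dot\beta. \label{eq:pend1}
\end{equation}

For small angles, the offset $e=L\beta$ and the payload velocity $v=u-\dot e$ satisfy
\begin{equation}
\dot e=u-v,\qquad \dot v=q(t)\,e, \label{eq:model}
\end{equation}
with $q=(g-\ddot L)/L$. For $L(t)=L_0+(L_f-L_0)t/t_f$ this is the state space model of \cite{ms}. The load is \emph{at rest} when $e=v=0$.

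Eq.~\eqref{eq:model} also has an exact interpretation, familiar from flatness~\cite{fliess}. Let the cart and the load have horizontal positions $x_c,x\in\R^2$, let $z>0$ be the depth of the load, and let $qL$ be the cable tension per unit mass. Newton's law reads $\ddot x=q(x_c-x)$ and $\ddot z=g-qz$. Suppose the depth $z(t)$ is prescribed, and the hoist follows $L=(z^2+|e|^2)^{1/2}$ with $e=x_c-x$. Then Eq.~\eqref{eq:model} holds at all swing angles with $q=(g-\ddot z)/z$, and the cable is taut whenever $q>0$. We therefore allow $u,v,e$ to take values in $\R^d$.

All data are taken to be bounded Borel functions. If $\ddot y+qy=0$, then $\frac{d}{dt}(\dot y e+yv)=u\dot y$. A load at rest at time $t_1$ thus satisfies
\begin{equation}
\dot y(t_2)\,e(t_2)+y(t_2)\,v(t_2)=\int_{t_1}^{t_2}u\dot y\,dt. \label{eq:moment}
\end{equation}
It is at rest at $t_2$ exactly when the integral vanishes for all solutions $y$.

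\begin{definition}\label{def:shaper}
A \emph{shaper with window $D$} for $q$ is a linear map $r\mapsto u$ on bounded scalar commands on $\R$ with the following properties.
\begin{enumerate}
\item[(i)] If $r\ge0$ then $u\ge 0$, and if $r\equiv1$ then $u\equiv1$.
\item[(ii)] If $r$ vanishes outside $[t_1,t_2]$, then $u$ vanishes outside $[t_1-D/2,\,t_2+D/2]$, drives Eq.~\eqref{eq:model} from rest to rest, and satisfies $\int u\,dt=\int r\,dt$.
\end{enumerate}
\end{definition}

By linearity, (i) says that every pair of speed limits obeyed by $r$ is also obeyed by $u$.

\section{Half-Period Shaper}\label{sec:shaper}

Assume $q\ge\omega^2>0$ and write $\ell=\pi/(2\omega)$ for the quarter period. Replacing $(t,e,q)$ by $(\omega t,\omega e,q/\omega^2)$ leaves Eq.~\eqref{eq:model} unchanged, so we carry out the construction with $\omega=1$.

Introduce an auxiliary variable $\sigma$ and the telegraph system
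\begin{equation}
\partial_\sigma f_\pm=\pm\,\partial_t f_\pm+\rho_\pm(\sigma,t)\,(f_\mp-f_\pm). \label{eq:tel}
\end{equation}
Each equation is understood along its characteristics $t\pm\sigma=\text{const}$. The following standard facts are proved in \ref{app:A}.

\begin{lemma}\label{lem:tel}
Let $\rho_\pm\ge0$ be bounded on $[0,\bar\sigma]\times\R$. For bounded data $f_\pm(0,\cdot)$, Eq.~\eqref{eq:tel} has a unique bounded solution. It is also a weak solution, is linear in the data, and depends continuously on $\rho_\pm$ in the supremum norm. The values $f_\pm(\sigma,t)$ depend only on the data and rates at times in $[t-\sigma,t+\sigma]$, and lie in the closed convex hull of the data on that interval.
\end{lemma}

Given a command $r$, solve Eq.~\eqref{eq:tel} for $0\le\sigma<\pi/2$ with
\begin{equation}
f_\pm(0,t)=r(t),\qquad \rho_+=\rho_-=\tfrac12\big(q(t)-1\big)\tan\sigma. \label{eq:rate}
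\end{equation}
Put $w=(f_++f_-)/2$ and $j=(f_+-f_-)/2$, and define
\begin{equation}
u=\lim_{\sigma\uparrow\pi/2}w(\sigma,\cdot),\qquad
v=\int_0^{\pi/2}w\cos\sigma\,d\sigma,\qquad
e=\int_0^{\pi/2}j\sin\sigma\,d\sigma, \label{eq:uve}
\end{equation}
where the limit is weak-$*$ in $L^\infty$.

The construction can be pictured as follows. Each element of commanded displacement travels along the time axis for a quarter period, starting forward or backward with equal probability. It reverses direction at the rate in Eq.~\eqref{eq:rate}, and it is executed where it lands. If $q\equiv1$ there are no reversals, and we recover Eq.~\eqref{eq:zv}.

\begin{theorem}\label{thm:main}
Let $q$ be bounded and measurable with $q\ge\omega^2>0$. Eqs.~\eqref{eq:tel}--\eqref{eq:uve} define a linear map $r\mapsto(u,v,e)$ on bounded commands $r:\R\to\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] The pair $(v,e)$ is Lipschitz and solves Eq.~\eqref{eq:model} with input $u$.
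\item[(b)] On any interval $I$, the triple $(u,v,e)$ depends only on the values of $r$ and $q$ on $I+[-\ell,\ell]$. If $r$ lies in a compact convex set $K$ on $I+[-\ell,\ell]$, then almost everywhere on $I$
\begin{equation}
u\in K,\qquad v\in K,\qquad |e|\le\frac{\diam K}{2\omega}. \label{eq:box}
\end{equation}
\item[(c)] If $r$ has compact support, then $\int u\,dt=\int r\,dt$.
\end{enumerate}
In particular, $r\mapsto u$ is a shaper with window $\pi/\omega$. For $q\equiv\omega^2$ no shaper has a shorter window.
\end{theorem}

\begin{proof}
The rates in Eq.~\eqref{eq:rate} are nonnegative, and they are bounded for $\sigma\le\bar\sigma<\pi/2$. By Lemma~\ref{lem:tel}, the solution exists for all $\sigma<\pi/2$ and $|w|,|j|\le\|r\|_\infty$. Adding and subtracting the two equations gives, in the weak sense,
\begin{equation}
\partial_\sigma w=\partial_t j,\qquad
\partial_\sigma j=\partial_t w-(q-1)\,j\tan\sigma,\qquad
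w(0,\cdot)=r,\quad j(0,\cdot)=0. \label{eq:wj}
\end{equation}
For a smooth compactly supported $\phi$, the first equation reads
\begin{equation}
\frac{d}{d\sigma}\int w\phi\,dt=-\int j\dot\phi\,dt. \label{eq:weak}
\end{equation}
The right side is bounded, so $\int w\phi\,dt$ converges as $\sigma\uparrow\pi/2$. Since $w$ is bounded, the weak-$*$ limit $u$ exists.

(a) Let $\bar v$ and $\bar e$ be the integrals in Eq.~\eqref{eq:uve} taken only up to $\bar\sigma<\pi/2$. Use Eq.~\eqref{eq:wj} and integrate by parts in $\sigma$. As distributions in $t$,
\begin{align}
\partial_t\bar e&=\int_0^{\bar\sigma}\sin\sigma\,\partial_\sigma w\,d\sigma
=w(\bar\sigma,\cdot)\sin\bar\sigma-\bar v,\\
\partial_t\bar v&=\int_0^{\bar\sigma}\big(\cos\sigma\,\partial_\sigma j+(q-1)\,j\sin\sigma\big)\,d\sigma
=j(\bar\sigma,\cdot)\cos\bar\sigma+\bar e+(q-1)\,\bar e.
\end{align}
As $\bar\sigma\uparrow\pi/2$, the functions $\bar v$, $\bar e$ and $j\cos\bar\sigma$ tend uniformly to $v$, $e$ and $0$. The limits of the two identities are $\dot e=u-v$ and $\dot v=qe$. Their right sides are bounded, so $v$ and $e$ have Lipschitz representatives, which we use from now on.

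(b) The dependence statement follows from Lemma~\ref{lem:tel}. The lemma also gives $f_\pm(\sigma,t)\in K$ for $t\in I$. Hence $w\in K$ and $|j|\le\frac12\diam K$ there. Both $\cos\sigma$ and $\sin\sigma$ are probability densities on $[0,\pi/2]$, which gives the bounds on $v$ and $e$. The set $K$ is a countable intersection of closed half-spaces, and each of these is preserved by weak-$*$ limits. Thus $u\in K$ almost everywhere on $I$.

(c) The functions $w(\sigma,\cdot)$ and $j(\sigma,\cdot)$ vanish outside one bounded interval for all $\sigma<\pi/2$. Take $\phi=1$ on that interval in Eq.~\eqref{eq:weak}.

Property (i) of Definition~\ref{def:shaper} follows from (b). If $r$ vanishes outside $[t_1,t_2]$, then (b) with $K=\{0\}$ gives $u=v=e=0$ outside $[t_1-\ell,t_2+\ell]$. Together with (a) and (c), this is property (ii).

Finally, let $q\equiv1$. A shaper with window $D<\pi$ would map a short positive pulse at $t=0$ to some $u\ge0$ with positive integral and support in $(-\pi/2,\pi/2)$. Then $\int u\cos t\,dt>0$, which contradicts Eq.~\eqref{eq:moment} with $y=\sin t$.
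\end{proof}

As a check, take a constant $q>1$ and the resonant command $r=\cos(\sqrt q\,t)$. Eq.~\eqref{eq:wj} gives $w=(\cos\sigma)^q\,r$, so this command is removed completely.

Part (b) has three practical consequences. First, the shaper is causal if the operator's cart and hoist commands are both delayed by a quarter period. Second, taking $K$ to be a point shows that the load hangs vertically during steady travel, whatever the hoist does. Third, the offset never exceeds $U_m/(2\omega)$ when $0\le r\le U_m$. This is the peak offset produced by the ZV shaper at constant frequency $\omega$, and the bound holds even if the hoisting is in parametric resonance with the sway.

\section{Large Swing Angles}\label{sec:large}

Neither the window nor the bounds in Eq.~\eqref{eq:box} depend on how $q$ varies. We may therefore let $q$ depend on the motion itself. The compactness needed for this is supplied by the next lemma, which is proved in \ref{app:B}.

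\begin{lemma}\label{lem:holder}
Let $\omega=1$ and $1+\delta\le q\le\bar q$ with $\delta>0$. There are $C,\gamma>0$, depending only on $\delta$, $\bar q$ and $d$, such that $u$ has a continuous representative with
\[
|u(t)-u(t')|\le C\|r\|_\infty|t-t'|^\gamma,\qquad
|w(\sigma,t)-u(t)|\le C\|r\|_\infty(\pi/2-\sigma)^\gamma .
\]
\end{lemma}

\begin{theorem}\label{thm:nl}
Let $K\subset\R^d$ be compact and convex with $0\in K$, and let $B$ be the set of triples $(u,v,e)$ that satisfy Eq.~\eqref{eq:box}. Let $Q:[0,t_f]\times B\to\R$ be bounded and measurable, and continuous on $B$ uniformly in $t$. Assume $\inf Q>\omega^2>0$. Let $r$ take values in $K$ and vanish outside $[\ell,t_f-\ell]$. Then the system
\begin{equation}
\dot e=u-v,\qquad \dot v=Q(t,u,v,e)\,e \label{eq:nl}
\end{equation}
has a solution $(u,v,e):[0,t_f]\to B$ that is continuous, vanishes at $0$ and $t_f$, and satisfies $\int u\,dt=\int r\,dt$.
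\end{theorem}

\begin{proof}
Let $X$ be the set of continuous maps $[0,t_f]\to B$. It is a closed convex subset of $C([0,t_f];\R^{3d})$. For $\xi\in X$, put $q_\xi(t)=Q(t,\xi(t))$ on $[0,t_f]$ and $q_\xi=\inf Q$ elsewhere. Let $\Phi(\xi)$ be the triple that Theorem~\ref{thm:main} assigns to $r$ and $q_\xi$.

By Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:holder}, $\Phi$ maps $X$ into $X$. Its image is equicontinuous, by Lemma~\ref{lem:holder} for $u$ and by Eq.~\eqref{eq:model} for $v$ and $e$. The image is therefore relatively compact.

If $\xi_n\to\xi$ in $X$, then $q_{\xi_n}\to q_\xi$ uniformly. By Lemma~\ref{lem:tel}, the corresponding $f_\pm$ converge uniformly for $\sigma\le\bar\sigma$, for each $\bar\sigma<\pi/2$. They are uniformly bounded, so $v$ and $e$ converge uniformly. The second estimate of Lemma~\ref{lem:holder} is uniform in $n$, so $u$ converges uniformly too. Thus $\Phi$ is continuous.

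By Schauder's theorem, a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its image is relatively compact. A fixed point of $\Phi$ solves Eq.~\eqref{eq:nl} and has the stated properties by Theorem~\ref{thm:main}.
\end{proof}

A change of variable brings the pendulum with a prescribed cable length into this form.

\begin{corollary}\label{cor:pend}
Let $L>0$ on $[0,t_f]$, with $\dot L$ Lipschitz, and suppose that $\omega>0$ satisfies
\begin{equation}
\operatorname*{ess\,inf}_{0\le t\le t_f}\left[\frac{g-\ddot L}{L}-\frac{U_m^2}{L^2}\left(1+\frac{|\dot L|}{2\omega L}\right)^{2}\right]>\omega^2. \label{eq:cond}
\end{equation}
Let $0\le r\le U_m$ vanish outside $[\ell,t_f-\ell]$. Then there is a continuous input $0\le u\le U_m$ on $[0,t_f]$, zero at both ends and with $\int u\,dt=\int r\,dt$, that drives Eq.~\eqref{eq:pend1} from $\beta=p=0$ to $\beta=p=0$.
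\end{corollary}

\begin{proof}
Take $K=[0,U_m]$. Write $E=e/L$ and $G=(u-v-\dot LE)/L$, and define
\begin{equation}
Q=\frac gL\,\frac{\sinh E}{E}-\frac{\ddot L}{L}-G^2\,\frac{\tanh E}{E}.
\end{equation}
On $B$ we have $|G|\le(U_m/L)\big(1+|\dot L|/(2\omega L)\big)$. Also $\sinh E/E\ge1\ge\tanh E/E$. After $Q$ is redefined on a null set of times, Eq.~\eqref{eq:cond} therefore gives $\inf Q>\omega^2$, and Theorem~\ref{thm:nl} applies. Its solution satisfies $\dot E=G$ and
\[
\dot v+\ddot LE=g\sinh E-L\dot E^2\tanh E.
\]
Define $\beta=\arctan(\sinh E)$, so that $\sin\beta=\tanh E$ and $\dot\beta=\dot E\cos\beta$. Define the Lipschitz function
\[
p=(v+\dot LE)\cos\beta=(u-L\dot E)\cos\beta .
\]
The second expression gives the first equation in \eqref{eq:pend1}. Differentiating the first expression gives
\[
\dot p=\big(g\tan\beta-L\dot E^2\sin\beta+\dot L\dot E\big)\cos\beta-(u-L\dot E)\,\dot\beta\sin\beta
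=g\sin\beta+(\dot L-u\sin\beta)\dot\beta,
\]
which is the second equation. Both $\beta$ and $p$ vanish where $e=v=0$.
\end{proof}

The corollary leaves the hoist command unaltered. Unlike Theorem~\ref{thm:main}, it is an offline result, because the fixed point may depend on the whole command. It treats the cable as a rigid link and makes no assertion about the sign of the tension.

\section{Robust Control}\label{sec:robust}

We return to the linear model \eqref{eq:model}. Following the sensitivity approach of \cite{ms}, we call an input \emph{robust to order $n$} in a set of parameters if the terminal state $(e,v)$ and its partial derivatives of order at most $n$ vanish at the nominal values.

\subsection{Constant-rate hoisting}

Let $q=g/L$, where $L(t)=L_0+Wt>0$ on $[0,t_f]$ and $W=(L_f-L_0)/t_f\ne0$. Define the phase $\theta(t)=\int_0^t\sqrt{g/L}\,dt'$ and put $\Theta=\theta(t_f)$. For an integer $n\ge0$, set
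\begin{equation}
\zeta=\frac{|2n-1|\,|W|}{4\sqrt{g\min(L_0,L_f)}},\qquad
\sigma_*=\frac{\pi/2+\arcsin\zeta}{\sqrt{1-\zeta^2}}\quad(\text{when }\zeta<1). \label{eq:zeta}
\end{equation}

\begin{theorem}\label{thm:rob}
Assume $\zeta<1$, and let $N=n+1$ or $N=2n+1$. There is a linear map $r\mapsto u$, defined on bounded commands supported in $N\sigma_*\le\theta\le\Theta-N\sigma_*$, such that $u$ is supported in $[0,t_f]$, $\int u\,dt=\int r\,dt$, and $0\le r\le U_m$ implies $0\le u\le U_m$. Moreover:
\begin{enumerate}
\item[(a)] if $N=n+1$, then $u$ is robust to order $n$ in a constant offset of the cable length;
\item[(b)] if $N=2n+1$, then $u$ is robust to order $n$ jointly in $L_0$ and $L_f$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the Bessel recurrences.} Put $a=L/g$, so that $\dot a$ is a nonzero constant. For $k\in\mathbb Z$, let
\[
\cL_k=a\,\partial_t^2+k\dot a\,\partial_t,\qquad Z_k=\ker(\cL_k+1),
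\]
on the half-line where $L>0$. Each $Z_k$ has dimension two. The space $Z_0$ consists of the solutions $y$ in Eq.~\eqref{eq:moment}, and $Z_1$ consists of the Bessel functions of order zero that appear in the switching function of \cite{ms}.

Differentiating $a\ddot f+k\dot a\dot f+f=0$ shows that $\partial_t$ maps $Z_k$ into $Z_{k+1}$. This map is injective, since $Z_k$ contains no nonzero constant, and so it is bijective. Any $f\in Z_k$ therefore equals $\ddot F$ for some $F\in Z_{k-2}$, and then $af=-(k-2)\dot a\dot F-F$. Since $t$ is an affine function of $a$,
\begin{equation}
tZ_k\subset Z_{k-2}+Z_{k-1}+Z_k. \label{eq:tZ}
\end{equation}
For $f\in Z_k$ we also have $(\cL_{n+1}+1)f=(n+1-k)\dot a\dot f$. Hence the spaces $V_0=\{0\}$ and $V_i=Z_{n+2-i}+\dots+Z_{n+1}$ satisfy
\begin{equation}
(\cL_{n+1}+1)V_i\subset V_{i-1},\qquad i\ge1. \label{eq:flag}
\end{equation}

\emph{Step 2: it suffices that $\int u\phi\,dt=0$ for all $\phi\in V_N$.} The affine lengths near $L$ are smoothly parameterized by $\lambda^{-2}L(\lambda t+\tau)$, with $(\lambda,\tau)$ near $(1,0)$. Constant offsets correspond to $\lambda=1$. The solutions for such a length are $y(\lambda t+\tau)$ with $y\in Z_0$. By Eq.~\eqref{eq:moment}, robustness to order $n$ means that
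\[
\int u(t)\,\dot y(\lambda t+\tau)\,dt
\]
vanishes at $(1,0)$ together with its derivatives of order $m\le n$, for every $y\in Z_0$. These derivatives are the integrals $\int u\,t^i y^{(m+1)}dt$ with $0\le i\le m$. For offsets only $i=0$ occurs, and $y^{(m+1)}\in V_{n+1}$. In general, Eq.~\eqref{eq:tZ} gives $t^iy^{(m+1)}\in Z_{1-m}+\dots+Z_{m+1}\subset V_{2n+1}$.

\emph{Step 3: one stage of the shaper.} Put $\mu=(\frac12-n)\dot a/\sqrt a$ for $0\le\theta\le\Theta$ and $\mu=0$ elsewhere. Then $|\mu|\le2\zeta$. Solve Eq.~\eqref{eq:tel} with $\theta$ in place of $t$, with data $f_\pm=r$ and with rates $\rho_\pm=\zeta\mp\mu/2\ge0$. In terms of $w$ and $j$,
\begin{equation}
\partial_\sigma w=\partial_\theta j+\mu j,\qquad \partial_\sigma j=\partial_\theta w-2\zeta j. \label{eq:damped}
\end{equation}
Define $Rr=w(\sigma_*,\cdot)$ and $u=R^Nr$. By Lemma~\ref{lem:tel}, $R$ preserves the speed limits and extends supports by at most $\sigma_*$ in phase on each side. All $N$ stages are therefore supported in $[0,t_f]$.

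For smooth $\phi$, let $M_\phi(\sigma)=\int w\phi\,dt$. Since $dt=\sqrt a\,d\theta$, the first equation in \eqref{eq:damped} gives
\[
M_\phi'=-\int j\,(a\dot\phi+n\dot a\phi)\,d\theta .
\]
The second equation then gives
\begin{equation}
M_\phi''+2\zeta M_\phi'=\int w\,\frac{d}{dt}(a\dot\phi+n\dot a\phi)\,dt=M_{\cL_{n+1}\phi},\qquad M_\phi'(0)=0. \label{eq:M}
\end{equation}
Taking $\phi=1$ shows that $R$ preserves displacement.

\emph{Step 4: induction.} Suppose the input to a stage is orthogonal to $V_{i-1}$. This space is invariant under $\cL_{n+1}$. Its moments thus solve a closed linear system \eqref{eq:M} with zero initial data, and they vanish for all $\sigma$. For $\phi\in V_i$, Eq.~\eqref{eq:flag} now reduces Eq.~\eqref{eq:M} to $M_\phi''+2\zeta M_\phi'+M_\phi=0$. Therefore
\[
M_\phi(\sigma)=M_\phi(0)\,\frac{e^{-\zeta\sigma}}{\sqrt{1-\zeta^2}}\cos\Big(\sqrt{1-\zeta^2}\,\sigma-\arcsin\zeta\Big),
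\]
which vanishes at $\sigma_*$. The output of the stage is orthogonal to $V_i$. After $N$ stages, $u$ is orthogonal to $V_N$.
\end{proof}

In case (a) the window is $2(n+1)\sigma_*$ in phase, which tends to $(n+1)\pi$ as $\zeta\to0$. That limit is the shortest possible at fixed length. There, robustness to order $n$ makes $u$ orthogonal to $\sin\theta\prod_{k=1}^n(\theta-k\pi)$, and this function does not change sign on $[0,(n+1)\pi]$. Case (b) with $n=1$ includes the sensitivity constraints of \cite{ms}, in which $L_0$ varies and $L_f$ is fixed.

\subsection{General hoisting}

Now let $q$ be arbitrary, and suppose that an error $\varepsilon$ changes it, to first order, into $q-\varepsilon\kappa(t)$ with $\kappa\ge0$. A constant offset of the cable length gives $\kappa=q/L$. The error considered in \cite{ms} gives $\kappa=(1-t/t_f)\,q/L$ on $[0,t_f]$.

\begin{theorem}\label{thm:rob2}
For all bounded measurable $q\ge\omega^2>0$ and $\kappa\ge0$, there is a shaper with window $12\pi/\omega$ whose output is robust to order one in $\varepsilon$ for every compactly supported command. Over this class of pairs $(q,\kappa)$, the number $12$ cannot be replaced by any number below $3$.
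\end{theorem}

\begin{proof}
Take $\omega=1$. Let $H$ be the space of functions $h$ such that $\ddot h+qh=\kappa y$ for some solution $y$ of $\ddot y+qy=0$. It has dimension at most four and contains every such $y$. Differentiating Eq.~\eqref{eq:moment} in $\varepsilon$ shows that $u$ is robust to order one exactly when $\int u\dot h\,dt=0$ for all $h\in H$.

We claim that no $h\in H$ is positive throughout a closed interval of length $3\pi$. By Sturm comparison, every solution of $\ddot y+qy=0$ has a zero in each half-open interval of length $\pi$. This settles the case $y\equiv0$, in which $h$ is itself a solution. Otherwise the interval contains three consecutive zeros of $y$. Hence it contains consecutive zeros $t_1<t_2$ with $y<0$ between them, and $\dot y(t_1)<0<\dot y(t_2)$. Since $\frac{d}{dt}(\dot hy-h\dot y)=\kappa y^2$, a positive $h$ would give
\[
0\le\int_{t_1}^{t_2}\kappa y^2\,dt=h(t_1)\dot y(t_1)-h(t_2)\dot y(t_2)<0,
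\]
a contradiction.

Let $I_i=[3\pi i,3\pi(i+1)]$ for $i\in\mathbb Z$. By the claim and the separation theorem, the origin lies in the convex hull of the evaluation functionals $h\mapsto h(t)$, $t\in I_i$. So there is a probability measure $\nu_i$ on $I_i$ that annihilates $H$. It is not a single atom, because the solutions $y$ have no common zero. Its mean $c_i$ is therefore interior to $I_i$.

Put $P_i(t)=\nu_i((-\infty,t])-\nu_{i+1}((-\infty,t])$. This function is nonnegative and supported in $I_i\cup I_{i+1}$, and
\[
\sum_iP_i=1,\qquad \int P_i\,dt=c_{i+1}-c_i,\qquad \int P_i\dot h\,dt=\int h\,d(\nu_{i+1}-\nu_i)=0\quad(h\in H).
\]
Define
\begin{equation}
u(t)=\sum_i\frac{P_i(t)}{c_{i+1}-c_i}\int_{c_i}^{c_{i+1}}r(s)\,ds .
\end{equation}
The three identities give, in order, the speed limits, the displacement, and robust rest. In each term, $s$ and $t$ lie in $I_i\cup I_{i+1}$, so $|t-s|\le6\pi$. The window is thus $12\pi$.

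For the lower bound, take $q\equiv1$, $y=\sin t$, $0<b<\pi$ and an odd integer $m\ge3$. Let $\kappa=(m(m-1)t^{m-2}+t^m)/\sin t$ on $[-b,b]$ and $\kappa=0$ elsewhere. Then $H$ contains a function $h$ equal to $t^m$ on $[-b,b]$, and $\dot h>0$ for $0<|t|<b+\arctan(m/b)$. No nonzero $u\ge0$ supported in that range is robust. The length of the range tends to $3\pi$ as $b\to\pi$ and $m\to\infty$. Applying a shaper to a short pulse at $t=0$ completes the proof.
\end{proof}

\section{Maneuver Time Bounds}\label{sec:time}

No maneuver over a distance $x_f>0$ with $0\le u\le U_m$ is faster than the rigid-body time $x_f/U_m$. The shapers bound the excess over this time.

\begin{corollary}\label{cor:time}
Let $t_f\ge x_f/U_m+D$. A rest-to-rest maneuver over the distance $x_f$, with duration $t_f$ and $0\le u\le U_m$, exists in each of the following cases:
\begin{enumerate}
\item[(a)] for Eq.~\eqref{eq:model} with bounded $q\ge\omega^2$ on $[0,t_f]$, where $D=\pi/\omega$;
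\item[(b)] for Eq.~\eqref{eq:pend1} under condition \eqref{eq:cond}, where $D=\pi/\omega$;
\item[(c)] under the assumptions of Theorem~\ref{thm:rob} and with the robustness stated there, where $D=2N\sigma_*\sqrt{\max(L_0,L_f)/g}$.
\end{enumerate}
In case (a), no smaller $D$ works for all such $q$ and all $x_f$.
\end{corollary}

\begin{proof}
Take $r=x_f/(t_f-D)\le U_m$ on $[D/2,\,t_f-D/2]$ and $r=0$ elsewhere. In case (a), extend $q$ by $\omega^2$ and apply Theorem~\ref{thm:main}. In case (b), apply Corollary~\ref{cor:pend}. In case (c), apply Theorem~\ref{thm:rob}, noting that $\dot\theta\ge\sqrt{g/\max(L_0,L_f)}$. For $q\equiv\omega^2$, the last step in the proof of Theorem~\ref{thm:main} shows that every maneuver lasts at least $\pi/\omega$. Letting $x_f\to0$ proves the final statement.
\end{proof}

In particular, the minimum time $t_f^*$ of the problem posed in \cite{ms} satisfies, for all positive $x_f$, $U_m$, $L_0$ and $L_f$,
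\begin{equation}
\frac{x_f}{U_m}\le t_f^*\le\frac{x_f}{U_m}+\pi\sqrt{\frac{\max(L_0,L_f)}{g}}. \label{eq:bound}
\end{equation}

One experiment in \cite{ms} has $x_f=0.38$~m, $L_0=0.4$~m, $L_f=0.6$~m and a rigid-body time of $3.80$~s, so $U_m=0.1$~m/s. Eq.~\eqref{eq:bound} gives $t_f^*\le4.58$~s, and the reported optimum is $4.01$~s. For $t_f=4.58$~s and $\omega=4.03$~s$^{-1}$, the left side of Eq.~\eqref{eq:cond} exceeds $16.28$~s$^{-2}$, while $\omega^2<16.25$~s$^{-2}$. The same duration is therefore feasible without the small-angle approximation. With $n=1$ and any $t_f\ge3.80$~s, Eq.~\eqref{eq:zeta} gives $\zeta<0.007$. The offset-robust shaper then has a phase window within $0.5\%$ of the value $2\pi$ required at fixed length.

\section{Conclusions}

For the undamped linear crane model, hoisting does not raise the worst-case cost of exact input shaping. If the squared frequency is bounded and at least $\omega^2$, one linear filter with window $\pi/\omega$ cancels the residual sway of every command and preserves its displacement and speed limits. The same window is available offline for the nonlinear planar pendulum under condition \eqref{eq:cond}. For constant-rate hoisting with $\zeta<1$, the Bessel recurrences give shapers of any order of robustness. For general hoisting and one-signed errors, the best universal window for first-order robustness lies between $3\pi/\omega$ and $12\pi/\omega$, and its value is left open. Damping, cart acceleration limits and additional modes are not covered, and the shapers have not been tested experimentally.

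\appendix

\section{Solution of the Telegraph System}\label{app:A}

We prove Lemma~\ref{lem:tel}. Choose a constant $\Lambda>0$ with $\Lambda\ge\rho_\pm$. With the integrating factor $e^{\Lambda\sigma}$, Eq.~\eqref{eq:tel} along its characteristics is equivalent to
\begin{equation}
f_\pm(\sigma,t)=e^{-\Lambda\sigma}f_\pm(0,t\pm\sigma)
+\int_0^\sigma e^{-\Lambda(\sigma-\sigma')}\big[(\Lambda-\rho_\pm)f_\pm+\rho_\pm f_\mp\big]\big(\sigma',\,t\pm(\sigma-\sigma')\big)\,d\sigma'. \label{eq:mild}
\end{equation}
On bounded Borel pairs, the right side is a contraction in the supremum norm with constant $1-e^{-\Lambda\bar\sigma}$. This gives existence, uniqueness, linearity and continuous dependence on the rates.

The weights on the right side are nonnegative and have total mass one. They involve only points of the triangle with apex $(\sigma,t)$ and base $\{0\}\times[t-\sigma,t+\sigma]$. Start the iteration from $f_\pm(0,t\pm\sigma)$. Every iterate then has the stated dependence and convex hull properties, and so does the limit.

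Finally, multiply Eq.~\eqref{eq:mild} by a smooth compactly supported $\phi(t)$, integrate, and move the translations onto $\phi$. This shows that $\int f_\pm\phi\,dt$ is Lipschitz in $\sigma$, with derivative $\mp\int f_\pm\dot\phi\,dt+\int\rho_\pm(f_\mp-f_\pm)\phi\,dt$. That is the weak form used in the text. \qed

\section{Continuity of the Shaped Command}\label{app:B}

We prove Lemma~\ref{lem:holder} by the usual passage from a Harnack-type inequality to decay of oscillation~\cite{moser}. It suffices to treat scalar $r$. Put $F_\pm(s,t)=f_\pm(\pi/2-s,t)$. Fix $t_0$. For $0<h\le1$, let $[m_h,M_h]$ be the smallest closed interval that contains the values of both $F_\pm(h,\cdot)$ on $|t-t_0|\le2h$. We show that
\begin{equation}
M_{h/16}-m_{h/16}\le(1-\eta)(M_h-m_h), \label{eq:osc}
\end{equation}
where $\eta\in(0,1)$ depends only on $\delta$ and $\bar q$.

Divide $s$ and $t-t_0$ by $h$, so that $h=1$ and $t_0=0$. Since $1/(2s)\le\cot s\le1/s$ on $(0,1]$, the rescaled rate lies between $\alpha=\delta/4$ and $\Lambda=8\bar q$ for $1/16\le s\le1$.

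Let $G_\pm$ be any bounded solution of the rescaled system with $G_\pm(1,\cdot)\ge0$ on $[-2,2]$. By Lemma~\ref{lem:tel}, it is nonnegative for $1/16\le s\le 1$ and $|t|\le1+s$. In that region, dropping nonnegative terms from Eq.~\eqref{eq:mild} gives
\begin{align}
G_\pm(s,t)&\ge e^{-\Lambda}\,G_\pm\big(1,\,t\pm(1-s)\big), \label{eq:B1}\\
G_\pm(s,t)&\ge\alpha e^{-\Lambda}\int_s^1G_\mp\big(s',\,t\pm(s'-s)\big)\,ds'. \label{eq:B2}
\end{align}
Let $A(G)$ be the mean of $G_-(1,\cdot)$ over $[-1/8,1/8]$. Inserting Eq.~\eqref{eq:B1} for $G_-$ into Eq.~\eqref{eq:B2} for $G_+$ yields
\begin{equation}
G_+(s,t)\ge\frac{\alpha e^{-2\Lambda}}{2}\int_{t-(1-s)}^{t+(1-s)}G_-(1,t')\,dt'\ge\frac{\alpha e^{-2\Lambda}}{8}A(G)
\qquad\text{if } |t|+s\le\tfrac78 . \label{eq:B3}
\end{equation}
Now let $s=1/16$ and $|t|\le1/8$. In Eq.~\eqref{eq:B2} for $G_-$, keep only $1/16\le s'\le5/16$. There $|t-(s'-s)|+s'\le11/16$, so Eq.~\eqref{eq:B3} applies to the integrand and gives $G_-(1/16,t)\ge\alpha^2e^{-3\Lambda}A(G)/32$. Hence, for some $\eta\in(0,1)$ depending only on $\alpha$ and $\Lambda$,
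\[
G_\pm(1/16,t)\ge\eta\,A(G)\qquad\text{for }|t|\le1/8 .
\]
Apply this to the solutions $F_\pm-m_h$ and $M_h-F_\pm$. Their means add up to $M_h-m_h$, which proves Eq.~\eqref{eq:osc}.

Return to the original variables and take $h=16^{-i}$. Iterating Eq.~\eqref{eq:osc} gives $M_h-m_h\le2\|r\|_\infty h^\gamma$, where $16^{-\gamma}=1-\eta$. By Lemma~\ref{lem:tel}, all values $w(\pi/2-s,t)$ with $0<s\le h$ and $|t-t_0|\le h$ lie in $[m_h,M_h]$. Since $t_0$ is arbitrary, $w(\sigma,\cdot)$ converges uniformly as $\sigma\uparrow\pi/2$. Its limit represents $u$. Both estimates follow when $|t-t'|$ and $\pi/2-\sigma$ are at most one, and otherwise they follow from $|u|,|w|\le\|r\|_\infty$. \qed

\end{document}
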